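\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=0.9in]{geometry}
\usepackage{hyperref}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[The exact erasure threshold of Bernoulli matrices]{On the Exact Threshold and the Optimal Level in the Strong Restricted Isometry Property of Bernoulli Random Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lu proved that an $n\times m$ Bernoulli random matrix has the strong restricted isometry property (SRIP) for erasure ratios below about $0.0376$, and asked whether the true threshold is $1/2$. We find the exact number of erasures that the matrix tolerates. If $s\ge2$ and $n\geq Cs\ln(em/s)$ with an absolute constant $C$, then with overwhelming probability this number is $d-1$, where $d$ is the least Hamming distance between two columns up to sign. After $k<d$ worst-case erasures the lower level is of order $(d-k)/n$. Thus the ratio $1/2-\eta$ is reached with $\max\{Cs\ln(em/s),(1+o(1))\eta^{-2}\ln m\}$ rows, and the constant $1$ is sharp as $\eta\to0$. We also compute the threshold ratio throughout the range $s\ln(em/s)=O(n)$. Finally, we show that the optimal lower level at ratio $\beta$ lies between $(1-2\beta)/3$ and $1-2\beta$, and determine it exactly for $\beta$ near $0$ and near $1/2$. A robust Johnson--Lindenstrauss lemma for all $\beta<1/2$ follows.
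\end{abstract}

\keywords{Compressed sensing, Bernoulli random matrices, row erasures, strong restricted isometry property, Littlewood--Offord inequality}
\maketitle

\section{Introduction}

\subsection{Background on Compressed Sensing}

Compressed sensing recovers a sparse vector $x\in\R^m$ from $n$ linear measurements $Ax$. The usual sufficient condition for stable recovery is the restricted isometry property (RIP) of Cand\`es and Tao \cite{CT}. It asks that $\|Ax\|_2$ be close to $1$ on
$$\Sigma_s=\{x\in\R^m:\|x\|_2=1,\ \|x\|_0\le s\},$$
where $\|x\|_0$ counts non-zero entries. Throughout, $\Phi$ is an $n\times m$ \emph{Bernoulli random matrix}: its entries are independent and uniform on $\{-1,1\}$. With high probability $\Phi/\sqrt n$ has the RIP once $n\ge Cs\ln(em/s)$. This follows from the concentration estimate behind the Johnson--Lindenstrauss (JL) lemma \cite{Ach,BDDW}.

\subsection{Compressed Sensing with Corruptions}

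Suppose that an adversary who knows $A$ deletes some measurements. Write $A_T$ for the matrix formed by the surviving rows $T\subseteq[n]=\{1,\dots,n\}$.

\begin{defn}[see \cite{VX,Lu}]
Let $0<\theta\le1\le\omega<2$ and $0\le\beta<1$. The matrix $A$ has the \emph{SRIP of order $s$ and level $[\theta,\omega,\beta]$} if $\theta\le\|A_Tx\|_2^2\le\omega$ whenever $x\in\Sigma_s$ and $|T^c|\le\beta n$.
\end{defn}

Gaussian matrices were studied in \cite{DLBB,VX,HX}, and for $s=m$ in \cite{FM,Wang}. Given enough rows, they tolerate every ratio $\beta<1$. Sign matrices have an obstruction at $1/2$, noted in \cite{FM,Lu,HNRS}. Let $\mathcal P$ be the set of \emph{pair vectors} $(\pm e_i\pm e_j)/\sqrt2$, $i\ne j$, and put
$$d(T)=\min_{p\in\mathcal P}\|\Phi_Tp\|_0,\qquad d=d([n]).$$
Then $d$ is the least Hamming distance between two columns up to sign. Always $d\le n/2$, and $d$ erasures suffice to put a $2$-sparse vector in the kernel.

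The main theorem of Lu \cite{Lu} gives the SRIP for $\Phi/\sqrt n$ when $\beta<t_{\pm1}\approx0.0376$, with a lower level smaller than $1/2$. That paper asks what happens above $t_{\pm1}$, and whether $1/2$ is optimal. Later, Dvo\v r\'ak and Klein \cite{DK} proved that $\PP(|S|>0.35)\ge1/2$ for every weighted sum $S$ of random signs with variance one. Hollom and Portier \cite{HP} obtained the sharp form $\PP(|S|\ge1/\sqrt7)\ge1/2$. With a standard uniform law of large numbers, these inequalities already give the SRIP at $\beta=1/2-\eta$, with lower level about $\eta/7$ and $O(\eta^{-2}s\ln(em/s))$ rows. We have not seen this consequence stated, but we take it as the bound to beat.

\subsection{Contributions and the Structure of the Paper}

Define
$$\lambda_s(T)=\min_{x\in\Sigma_s}\frac1n\|\Phi_Tx\|_2^2,\qquad\Lambda_s(\beta)=\min_{|T^c|\le\beta n}\lambda_s(T).$$
Thus $\Lambda_s(\beta)$ is the best lower level of $\Phi/\sqrt n$. We prove the following for $s\ge2$.

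\begin{itemize}
\item \emph{The exact number of erasures} (Theorems \ref{pairs} and \ref{srip}). If $n\ge Cs\ln(em/s)$, then $\Lambda_s(k/n)$ is comparable to $(d-k)_+/n$ for all $k$ at once. So the factor $\eta^{-2}$ multiplies only $\ln m$, and not $s\ln(em/s)$. In fact $\lambda_s(T)$ is comparable to $\lambda_2(T)$ on every set of at least $\max\{s,3n/8\}+\delta n$ rows.

\item \emph{The threshold ratio} (Theorem \ref{phase}). If $s\ln(em/s)=O(n)$ and $\ln m=o(n)$, the threshold is $\min\{1/2,1-s/n\}$. For exponentially many columns it is smaller than $1/2$, and we give a formula for it.

\item \emph{The optimal level} (Theorem \ref{level}). If $s\to\infty$ and $s\ln(em/s)=o(n)$, then $\Lambda_s(\beta)$ converges to a number $\Theta(\beta)\ge\max\{(1-2\beta)/3,\,1-\sqrt{3\beta}\}$. This exceeds $0.66$ on the whole range of \cite{Lu}. Theorem \ref{exact} determines $\Theta$ near both ends of $(0,1/2)$.
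\end{itemize}

Several ideas are borrowed. Splitting the sphere into nearly sparse and spread vectors is standard in the study of smallest singular values \cite{LPRT,RV}. The proof of Lemma \ref{compare} follows the tilting argument by which Yu \cite{Yu} showed that $\E(S-t)_+$ is at most its Gaussian value for large $t$. Trimmed second moments govern the analogous problem for rotation invariant rows; see \cite{St} and \cite[Section 7]{CS}. Linear independence of all sets of $s$ columns, without erasures or stability, is studied in \cite{FSSZ}.

Section 2 treats sums of random signs. Section 3 proves the results on matrices, and Section 4 lists what remains open. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless a dependence is stated.

\section{On Symmetric Bernoulli Random Variables}

Let $\xi_1,\xi_2,\dots$ be independent uniform signs and put $S_x=\sum_ix_i\xi_i$. Let $G$ be an independent standard normal variable, with density $\varphi$.

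\subsection{Small Ball Probabilities}

Put $\rho_k=2^{-k}\binom{k}{\lfloor k/2\rfloor}\le k^{-1/2}$. Erd\H os \cite{Er} proved that if $k$ entries of $x$ exceed $t\ge0$ in modulus, then $S_x$ lies in any given closed interval of length $2t$ with probability at most $\rho_k$. Let $p_k$ be the maximum of $\PP(S_x=0)$ over $\|x\|_0=k$. By \cite{Er} and \cite[Theorem 4]{DJ},
\begin{equation}\label{pk}
p_1=0,\qquad p_{2l}=\rho_{2l}=\rho_{2l-1},\qquad p_{2l+1}=\frac{l}{l+1}\,p_{2l}\qquad(l\ge1).
\end{equation}
Write $\sigma_k(x)$ for the Euclidean norm of $x$ after its $k$ largest entries in modulus are deleted.

\begin{lem}\label{small}
Let $x$ be a unit vector in $\R^m$, $m\ge2$.
\begin{enumerate}[(i)]
\item If $\sigma_k(x)>0$ and $t>0$, then $\PP(|S_x|\le t)\le\max\{\rho_{k+1},3t/\sigma_k(x)\}$.
\item If $0<\tau\le1$ and $\dist(x,\mathcal P)\ge\tau$, then $\PP(|S_x|\le\tau/32)\le3/8$.
\end{enumerate}
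\end{lem}

\begin{proof}
We may assume $x_1\ge x_2\ge\dots\ge0$. If $x_{k+1}>t$, then (i) is Erd\H os's inequality. Otherwise condition on $\xi_1,\dots,\xi_k$. By the Berry--Esseen theorem with constant $1$, the remaining sum lies in a given interval of length $2t$ with probability at most $(2/\sqrt{2\pi}+2)t/\sigma_k(x)$.

For (ii) put $b=\sigma_2(x)$, $w=x_1-x_2$ and $p=(e_1+e_2)/\sqrt2$. Then
$$\tau^2\le\|x-p\|_2^2\le2(1-\langle x,p\rangle^2)=2b^2+w^2.$$
If $b\ge\tau/4$, use (i) with $k=2$ and $\rho_3=3/8$. Otherwise $w\ge0.93\tau$. Since $|x_1\xi_1+x_2\xi_2|\ge w$, Chebyshev's inequality bounds the probability by $b^2/(w-\tau/32)^2<3/8$.
\end{proof}

\subsection{A Gaussian Comparison Inequality}

For $|\kappa|\le1$ let $g_\kappa(y)=(y-\kappa y^2)_+$ if $y\ge0$, and $g_\kappa(y)=0$ if $y<0$. The case $\kappa=0$ of the next lemma is due to Yu \cite[Theorem 4]{Yu}. We also need $\kappa>0$, where $g_\kappa$ is neither convex nor monotone. We use Yu's change of measure, with a Fourier estimate in place of Stein's method.

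\begin{lem}\label{compare}
There is an absolute constant $t_0$ such that $\E g_\kappa(S_x-t)\le\E g_\kappa(G-t)$ for all unit vectors $x$, all $|\kappa|\le1$ and all $t\ge t_0$.
\end{lem}

\begin{proof}
Assume $t\ge2$ and $x_j>0$ for all $j$. Put
$$z_j=tx_j,\quad\Delta=\sum_j\Big(\frac{z_j^2}2-\ln\cosh z_j\Big),\quad v^2=\sum_jx_j^2\sech^2z_j,\quad q=\sum_jx_j^4.$$
Since $z^2/2-\ln\cosh z\ge c\min\{z^2,z^4\}$, we have
\begin{equation}\label{deficit}
t^2(1-v^2)=\sum_jz_j^2\tanh^2z_j\le C\Delta,\qquad t^4q=\sum_jz_j^4\le C(\Delta+\Delta^2).
\end{equation}
Let $\E_t$ denote expectation under the probability measure with density proportional to $e^{tS_x}$. Under it the signs are independent with means $\tanh z_j$. Hence $S_x-t=Y-\mu$, where $Y=\sum_jx_j(\xi_j-\tanh z_j)$ is centred with variance $v^2$, and $\mu=t-\sum_jx_j\tanh z_j\ge0$. With $f(y)=g_\kappa(y)e^{-ty}$ and $H=\E f(G)$,
\begin{equation}\label{ratio}
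\frac{\E g_\kappa(S_x-t)}{\E g_\kappa(G-t)}=e^{-\Delta}\,\frac{\E_tf(Y-\mu)}{H}.
\end{equation}
We have $0\le f\le1$, and integration over $[0,1/t]$ gives $H\ge c/t^2$. If $v^2<1/2$, then $\Delta\ge ct^2$, so \eqref{ratio} is at most $1$ for large $t$. Assume from now on that $v^2\ge1/2$. We claim that
\begin{equation}\label{fourier}
\int_0^\infty\big|\E_te^{iuY}-e^{-v^2u^2/2}\big|\,\frac{du}{u^2}\le Ctq.
\end{equation}

Let $\chi_j$ be the characteristic function of the $j$th summand of $Y$, and $\gamma_j$ that of the centred Gaussian with the same variance. As $|\chi_j(u)|^2=1-\sech^2z_j\sin^2(x_ju)$, both are bounded in modulus by
$$b_j(u)=\exp\big(-\tfrac12\sech^2z_j\,\sin^2(x_ju)\big),$$
and $b_j\ge e^{-1/2}$. The summand is bounded by $2x_j$, and its third moment has modulus at most $2tx_j^4$. So Taylor's formula gives $|\chi_j(u)-\gamma_j(u)|\le Cx_j^4(tu^3+u^4)$. With $B=\prod_jb_j$, telescoping yields
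$$\big|\E_te^{iuY}-e^{-v^2u^2/2}\big|\le B(u)\min\{2,\,Cq(tu^3+u^4)\}.$$
For $u\le q^{-1/2}$, the inequality $\sin^2y\ge y^2-y^4/3$ gives $B(u)\le e^{-u^2/12}$. This range contributes at most $Ctq$ to \eqref{fourier}. For $u>q^{-1/2}$, Jensen's inequality with the weights $v^{-2}x_j^2\sech^2z_j\le2x_j^2$ gives
$$B(u)\le\sum_j2x_j^2\exp\Big(-\frac{\sin^2(x_ju)}{4x_j^2}\Big).$$
The $j$th exponential has integral at most $C$ over each interval $|u-l\pi/x_j|\le\pi/(2x_j)$. In our range $u^{-2}\le q$ for $l=0$, and $u^{-2}\le x_j^2/l^2$ for $l\ge1$. The contribution is therefore at most $C\sum_jx_j^2(q+x_j^2)=2Cq$. This proves \eqref{fourier}.

Since $|y|=\frac2\pi\int_0^\infty(1-\cos uy)u^{-2}du$ and the means agree, \eqref{fourier} implies
$$\sup_{a\in\R}|\E_t(Y-a)_+-\E(vG-a)_+|\le Ctq.$$
The distributional derivative $f''$ is a signed measure on $[0,\infty)$. It has at most two atoms, each of mass at most $1$, and a density bounded in modulus by $(2+2t(1+2y)+t^2(y+y^2))e^{-ty}$. So its total variation is at most $C$. From $f(y)=\int(y-a)_+f''(da)$ we get
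$$\E_tf(Y-\mu)\le\E f(vG-\mu)+Ctq\le H/v+Ctq,$$
because $\varphi((y+\mu)/v)\le\varphi(y)$ for $y\ge0$. By \eqref{deficit}, the ratio \eqref{ratio} is at most $e^{-\Delta}(1+C(\Delta+\Delta^2)/t)$. This is at most $1$ once $t\ge2C$.
\end{proof}

\subsection{Trimmed Second Moments}

Let $X$ be square integrable and let $Q$ be the quantile function of $X^2$. For $0\le\beta<1$ define
$$L_\beta(X)=\int_0^{1-\beta}Q(u)\,du,\qquad\Theta(\beta)=\inf_{\|x\|_2=1}L_\beta(S_x),$$
where the infimum is over all dimensions. We have $L_\beta(X)\le\E X^2\mathbf 1_A$ for every event $A$ of probability $1-\beta$. For $\beta>0$, the functional $L_\beta$ is continuous under convergence in distribution, and
\begin{equation}\label{dual}
L_\beta(X)=\max_{r\ge0}\big\{(1-\beta)r^2-\E(r^2-X^2)_+\big\},
\end{equation}
with the maximum at $r^2=Q(1-\beta)$. Since $\E S_x^4\le3$ for unit $x$, the Cauchy--Schwarz inequality gives
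\begin{equation}\label{cont}
\Theta(0)=1,\qquad0\le\Theta(\beta)-\Theta(\beta')\le\sqrt{3(\beta'-\beta)}\quad(\beta\le\beta').
\end{equation}

The next proof splits on the largest coefficient, as in \cite{DK}. It then uses trigonometric majorants, a classical device that also appears in \cite{FH}.

\begin{prop}\label{third}
For $0\le\beta\le1/2$ we have $(1-2\beta)/3\le\Theta(\beta)\le1-2\beta$.
\end{prop}

\begin{proof}
A pair vector gives the upper bound. By \eqref{dual} with $r^2=2/3$, it remains to prove $\E(1-\frac32S_x^2)_+\le\frac12$ for unit $x$. Let $a=\max_j|x_j|$ and $\chi(u)=\E\cos(uS_x)=\prod_j\cos(ux_j)$.

If $a\ge\pi/(2\sqrt6)$, put $u=\pi/(4a)\le\sqrt{3/2}$. Then $(1-\frac32y^2)_+\le\cos^2(uy)$, and $\E\cos^2(uS_x)=(1+\chi(2u))/2=1/2$.

If $a<\pi/(2\sqrt6)$, we use
$$\Big(1-\frac32y^2\Big)_+\le\Big(\frac{1+2\cos(3y/2)}3\Big)^2=\frac{3+4\cos(3y/2)+2\cos3y}9,$$
which follows from $z^2\ge2z-1$ and $\cos z\ge1-z^2/2$. We must show that $4\chi(3/2)+2\chi(3)\le3/2$. The function $e^{z^2/2}\cos z$ decreases from $1$ to $0$ on $[0,\pi/2]$. Hence $\chi(3/2)\le e^{-9/8}<0.325$. If at most one factor of $\chi(3)$ is negative, then $\chi(3)\le e^{-9/2}<0.012$, and we are done. Otherwise two indices satisfy $\pi/2<3|x_j|<1.924$. Their factors show that $\chi(3)\le0.354^2<0.126$, and that
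$$\chi(3/2)\le e^{-9/8}\big(e^{\pi^2/32}\cos(\pi/4)\big)^2<0.325\cdot0.93.$$
Thus $4\chi(3/2)+2\chi(3)<1.47$.
\end{proof}

For $0\le b\le1$ put $X_b=\sqrt{(1-b^2)/2}\,(\xi_1+\xi_2)+bG$.

\begin{thm}[\textbf{exact values of $\Theta$}]\label{exact}
There is an absolute constant $\beta_0>0$ such that:
\begin{enumerate}[(i)]
\item if $0<\beta\le\beta_0$ and $\PP(|G|>t)=\beta$, then $\Theta(\beta)=L_\beta(G)=1-\beta-2t\varphi(t)$;
\item if $1/2-\beta_0\le\beta<1/2$, then $\Theta(\beta)=\min_{0\le b\le1}L_\beta(X_b)$.
\end{enumerate}
Moreover, $\Theta(1/2-\eta)=2\eta-(8+o(1))\eta^2\ln(1/\eta)$ as $\eta\downarrow0$.
\end{thm}

\begin{proof}
The central limit theorem gives $\Theta(\beta)\le L_\beta(X_b)$ for all $b$, and $X_1=G$. So (i) and (ii) need only lower bounds.

For (i), write $(y^2-t^2)_+=2t[g_\kappa(y-t)+g_\kappa(-y-t)]$ with $\kappa=-1/(2t)$. Lemma \ref{compare} and $\E S_x^2=\E G^2$ give $\E(t^2-S_x^2)_+\le\E(t^2-G^2)_+$. Now apply \eqref{dual} with $r=t$.

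For (ii), let $\eta=1/2-\beta$, and let $x$ be a unit vector with $x_1\ge x_2\ge\dots\ge0$. We may assume $L_\beta(S_x)\le L_\beta(X_0)=2\eta$. If $\dist(x,\mathcal P)\ge\tau$ with $\tau\le1$, Lemma \ref{small}(ii) gives $L_\beta(S_x)\ge\frac18(\tau/32)^2$. Hence $\dist(x,\mathcal P)=O(\sqrt\eta)$, and
$$u:=x_1+x_2=\sqrt2+O(\sqrt\eta),\qquad w:=x_1-x_2=O(\sqrt\eta),\qquad b:=\sigma_2(x)=O(\sqrt\eta).$$
Put $X=x_1\xi_1+x_2\xi_2+bG$. We show that $L_\beta(S_x)\ge L_\beta(X)\ge L_\beta(X_b)$.

The first inequality is trivial if $b=0$. For $b>0$, choose $r$ with $\PP(|X|\le r)=1/2+\eta$, that is,
$$\PP(|u-bG|\le r)=2\eta+\PP(|w+bG|>r).$$
If $r\le1/2$, the left side is at most $\PP(bG\ge1/2)\le\PP(|w+bG|>r)$, which is impossible. So $r>1/2$, and $t_\pm=(r\pm w)/b\to\infty$ as $\eta\to0$, uniformly in $x$. For $t=(u-r)/b$ we then have
$$\PP(G\ge t)\le\PP(|u-bG|\le r)+\PP(bG>u)\to0.$$
Thus $t,t_+,t_-\ge t_0$ for small $\eta$. With $\kappa=b/(2r)\le1$,
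\begin{align*}
(r^2-(u-by)^2)_+&=2br\,g_\kappa(y-t),\\
(r^2-(w+by)^2)_+&=r^2-(w+by)^2+2br\,[g_{-\kappa}(y-t_-)+g_{-\kappa}(-y-t_+)].
\end{align*}
Average these identities and take expectations, first at $y=b^{-1}\sum_{j\ge3}x_j\xi_j$ and then at $y=G$. Lemma \ref{compare} gives $\E(r^2-S_x^2)_+\le\E(r^2-X^2)_+$. By \eqref{dual}, $L_\beta(S_x)\ge L_\beta(X)$.

For the second inequality fix any $r>0$ and put $F(z)=\E(r^2-(\sqrt z+bG)^2)_+$. We claim that $F$ is convex on $[0,\infty)$. This is clear for $b=0$. For $b>0$, let $\varphi_b$ be the density of $bG$ and let $\mathbf G$ be standard normal in $\R^3$. Then
$$F'(z)=-\int_0^r\frac y{\sqrt z}\big[\varphi_b(y-\sqrt z)-\varphi_b(y+\sqrt z)\big]dy=-\PP(\|\sqrt z\,e_1+b\mathbf G\|_2\le r).$$
The Gaussian measure of a ball decreases as its centre moves away from the origin, so $F'$ increases. Therefore $F(u^2)+F(w^2)\le F(u^2+w^2)+F(0)$. As $u^2+w^2=2(1-b^2)$, this says $\E(r^2-X^2)_+\le\E(r^2-X_b^2)_+$. Now \eqref{dual} proves (ii).

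For the expansion, define $t$ by $\PP(G>t)=2\eta$, so that $t^2\sim2\ln(1/\eta)$ and $\varphi(t)^2\sim8\eta^2\ln(1/\eta)$. Write $u=\sqrt{2(1-b^2)}$. The event $\{\xi_1\ne\xi_2\}\cup\{\xi_1=\xi_2,\ -\xi_1G>t\}$ has probability $1/2+\eta$, and gives
$$L_\beta(X_b)\le\eta u^2+(\tfrac12+o(1))b^2-ub\varphi(t).$$
At $b=\sqrt2\varphi(t)$ this equals $2\eta-(1+o(1))\varphi(t)^2$. Conversely, for $b>0$ the density of $X_b$ is at most $1/(2b)$, so $L_\beta(X_b)\ge b^2/64$. A minimizing $b$ is therefore $O(\sqrt\eta)$. Apply \eqref{dual} with $r=u-bt\to\sqrt2$, using
$$\E(r^2-b^2G^2)_+=r^2-(1-o(1))b^2,\qquad\E(r^2-(u-bG)^2)_+\le2br\,\E(G-t)_+.$$
Since $\E(G-t)_+=\varphi(t)-2\eta t$, we obtain
\begin{align*}
L_\beta(X_b)&\ge\eta(u^2-b^2t^2)+(\tfrac12-o(1))b^2-br\varphi(t)\\
&\ge2\eta+(\tfrac12-o(1))b^2-\sqrt2\,b\varphi(t)\ge2\eta-(1+o(1))\varphi(t)^2.\qedhere
\end{align*}
\end{proof}

\section{Bernoulli Random Matrices under Arbitrary Erasure of Rows}

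In this section $2\le s\le m$. For fixed $x$, the entries of $\Phi x$ are independent copies of $S_x$. By the usual volume bound, for $0<\epsilon\le1$ every subset of $\Sigma_s$ contains an $\epsilon$-net of at most $(3em/(\epsilon s))^s$ points. We build the net one support at a time, so that a vector and its approximant differ by an $s$-sparse vector.

\subsection{Auxiliary Results}

The upper estimates are standard.

\begin{lem}\label{upper}
\begin{enumerate}[(i)]
\item If $0<\epsilon<1$ and $n\ge C\epsilon^{-2}s\ln(em/s)$, then with probability at least $1-2e^{-c\epsilon^2n}$ we have $\|\Phi x\|_2^2\le(1+\epsilon)n$ on $\Sigma_s$.
\item If $s\ln(em/s)\le hn$, then with probability at least $1-e^{-hn}$,
$$\|\Phi_Jx\|_2^2\le C\big(|J|\ln(en/|J|)+hn\big)\qquad\text{for all }x\in\Sigma_s,\ \emptyset\ne J\subseteq[n].$$
In particular, if $h\le K$, then $\|\Phi x\|_2\le L\sqrt n$ on $\Sigma_s$, where $L\ge1$ depends only on $K$.
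\end{enumerate}
\end{lem}

\begin{proof}
A $j\times s$ Bernoulli matrix has norm at most $\sqrt j+C\sqrt s+t$ with probability at least $1-2e^{-ct^2}$ \cite[Theorem 5.39]{Ver}. For (i), take $j=n$ and $t=\epsilon\sqrt n/6$, and sum over the at most $(em/s)^s$ supports. For (ii), take $t^2=C(j\ln(en/j)+hn)$, and sum also over $j$ and the at most $(en/j)^j$ sets $J$ of size $j$.
\end{proof}

We first bound $\|\Phi_Tx\|_2$ from below for spread vectors, and then for all vectors away from $\mathcal P$.

\begin{lem}\label{spread}
For $K\ge1$ and $\delta,\tau\in(0,1)$ there are $k\ge4$ and $c>0$ with the following property. If $s\ln(em/s)\le Kn$, then with probability at least $1-2e^{-n}$,
$$\|\Phi_Tx\|_2\ge c\sqrt n\qquad\text{whenever }x\in\Sigma_s,\ \sigma_k(x)\ge\tau,\ |T|\ge s+\delta n.$$
\end{lem}

\begin{proof}
We may assume $s\le n$. Take $L$ from Lemma \ref{upper}(ii) with $h=K$. Let $0<t<\tau/3$ and $k=\lceil t^{-2}\rceil$. By Lemma \ref{small}(i), the vectors in question satisfy $\PP(|S_x|\le t)\le3t/\tau$. Choose an $\epsilon$-net among them with $\epsilon=t\sqrt\delta/(4L)$. The probability that, for some net point $x$, at least $s+\delta n/2$ entries of $\Phi x$ lie in $[-t,t]$ is at most
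$$e^{Kn}\Big(\frac{12L}{t\sqrt\delta}\Big)^s2^n\Big(\frac{3t}\tau\Big)^{s+\delta n/2}\le C(K,\delta,\tau)^n\,t^{\delta n/2}.$$
Fix $t$ so small that this is at most $e^{-n}$. Outside this event, $\|\Phi_Tx\|_2\ge t\sqrt{\delta n/2}$ for all net points and all admissible $T$. Passing from the net to the whole set costs at most $L\epsilon\sqrt n=t\sqrt{\delta n}/4$.
\end{proof}

\begin{lem}\label{away}
For $K\ge1$ and $\delta,\tau\in(0,1)$ there are $c,C>0$ with the following property. If $s\ln(em/s)\le Kn$ and $\ln m\le cn$, then with probability at least $1-Ce^{-cn}$:
\begin{enumerate}[(i)]
\item $\|\Phi_Tx\|_2\ge c\sqrt n$ whenever $x\in\Sigma_s$, $\dist(x,\mathcal P)\ge\tau$ and $|T|\ge\max\{s,3n/8\}+\delta n$;
\item for $p,q\in\mathcal P$ with $p\ne\pm q$, the vectors $\Phi p$ and $\Phi q$ have at most $5n/16$ common zeros.
\end{enumerate}
\end{lem}

\begin{proof}
Take $L$ as before. Apply Lemma \ref{spread} with $\tau_1=\tau\sqrt\delta/(1000L)$ in place of $\tau$, and let $k$ be the resulting integer. Put $\gamma=\min\{\delta/2,1/16\}$. There are at most $2^{2^k}m^k$ subsets of $\{-1,1\}^m$ that depend on at most $k$ coordinates. By Hoeffding's inequality, outside an event of probability $2^{2^k}m^ke^{-2\gamma^2n}\le Ce^{-cn}$, the fraction of rows in each such subset exceeds its probability by at most $\gamma$. This gives (ii), since $\PP(S_p=S_q=0)\le1/4$.

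In (i) it remains to treat $\sigma_k(x)<\tau_1$. Keep the $k$ largest entries of $x$ and normalize, obtaining $y$. Then $\|x-y\|_2\le2\tau_1$ and $\dist(y,\mathcal P)\ge\tau/2$. By Lemma \ref{small}(ii), at most $(3/8+\delta/2)n$ entries of $\Phi y$ have modulus at most $\tau/64$. Hence
\[\|\Phi_Tx\|_2\ge\frac\tau{64}\sqrt{\delta n/2}-2\tau_1L\sqrt n\ge\frac{\tau\sqrt{\delta n}}{200}.\qedhere\]
\end{proof}

The last lemma connects a single vector with the function $\Theta$.

\begin{lem}\label{single}
Let $x$ be a unit vector and $0<\epsilon<1$. With probability at least $1-2e^{-2\epsilon^2n}$, we have $\frac1n\|\Phi_Tx\|_2^2\ge\Theta(\beta+\epsilon)$ for all $0\le\beta<1-\epsilon$ and all $|T^c|\le\beta n$.
\end{lem}

\begin{proof}
Let $F,Q$ be the distribution and quantile functions of $S_x^2$. Let $F_n,Q_n$ be the empirical ones for the squared entries of $\Phi x$. The Dvoretzky--Kiefer--Wolfowitz inequality \cite{Mas} gives $\sup|F_n-F|\le\epsilon$ with the stated probability. Then $Q_n(u)\ge Q(u-\epsilon)$ for $u>\epsilon$, so $\frac1n\|\Phi_Tx\|_2^2\ge\int_0^{1-\beta}Q_n\ge L_{\beta+\epsilon}(S_x)$.
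\end{proof}

\subsection{Main Results}

\begin{thm}[\textbf{pairs of columns control every large set of rows}]\label{pairs}
For $K\ge1$ and $\delta\in(0,1)$ there are $c,C>0$ with the following property. Let $0<h\le K$, $s\ln(em/s)\le hn$ and $\ln m\le cn$. With probability at least $1-Ce^{-cn}-e^{-hn}$, every $T$ with $|T|\ge\max\{s,3n/8\}+\delta n$ satisfies
\begin{equation}\label{main}
\frac{2D}{1+C\big(h+D\ln(e/D)\big)}\le\lambda_s(T)\le2D,\qquad D=\frac{d(T)}n.
\end{equation}
The left side is read as $0$ when $D=0$.
\end{thm}

\begin{proof}
For $p\in\mathcal P$ we have $\|\Phi_Tp\|_2^2=2\|\Phi_Tp\|_0$, which gives the upper bound. For the lower bound we may assume $n\ge8/\delta$, by enlarging $C$. Put $s'=\min\{s+2,m\}$, so that $s'\ln(em/s')\le2hn$. We work on the event of Lemma \ref{upper}(ii) for $s'$ and $2h$, with its constant $L=L(2K)$. Set
$$\gamma=\min\{\delta/4,1/32\},\qquad\tau=\sqrt\gamma/(4L).$$
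We also work on the event of Lemma \ref{away} for $s'$, $2K$, $\delta/2$ and $\tau$. There is then $c_1=c_1(K,\delta)>0$ for which the following holds.

\smallskip
$(*)$ \emph{If $|T'|\ge\max\{s,3n/8\}+3\delta n/4$, $y\in\Sigma_{s'}$ and $\|\Phi_{T'}y\|_2<c_1\sqrt n$, then some $q\in\mathcal P$ satisfies $\|y-q\|_2<\tau$ and $\|\Phi_{T'}q\|_0<\gamma n$.}
\smallskip

Indeed, Lemma \ref{away}(i) provides $q$ with $\|y-q\|_2<\tau$. As $\tau<1/\sqrt2$, the support of $q$ lies in that of $y$. If $\|\Phi_{T'}q\|_0\ge\gamma n$, then $\|\Phi_{T'}y\|_2\ge\sqrt{2\gamma n}-L\tau\sqrt n\ge\sqrt{\gamma n}$. We exclude this by taking $c_1\le\sqrt\gamma$.

Fix $T$ with $j=d(T)\ge1$. If $j\ge\gamma n$, then $(*)$ gives $\lambda_s(T)\ge c_1^2$. This implies \eqref{main} for large $C$, because $D\ln(e/D)\ge\gamma$.

Suppose $j<\gamma n$. Choose $p\in\mathcal P$ attaining $d(T)$. Let $J\subseteq T$ be the $j$ rows on which $\Phi p$ is non-zero, and let $Z=T\setminus J$. We claim that
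\begin{equation}\label{gap}
\|\Phi_Zy\|_2\ge c_1\sqrt n\qquad\text{for all }y\in\Sigma_{s'}\text{ with }y\perp p.
\end{equation}
Otherwise apply $(*)$ with $T'=Z$. The resulting $q$ differs from $\pm p$, since $y\perp p$. But $\Phi p$ and $\Phi q$ have more than $|T|-2\gamma n>5n/16$ common zeros, contrary to Lemma \ref{away}(ii).

Now write $x\in\Sigma_s$ as $x=ap+y$ with $y\perp p$. Then $y$ is $s'$-sparse and $a^2+\|y\|_2^2=1$. Put $A=\|\Phi_Zx\|_2$ and $B=\|\Phi_Jx\|_2$. Since $\Phi_Zp=0$, \eqref{gap} gives $\|y\|_2\le A/(c_1\sqrt n)$. Lemma \ref{upper}(ii) gives
$$|a|\sqrt{2j}\le B+M\|y\|_2,\qquad M^2=C\big(j\ln(en/j)+hn\big).$$
By the Cauchy--Schwarz inequality,
$$2j=2ja^2+2j\|y\|_2^2\le\Big(B+\frac{MA}{c_1\sqrt n}\Big)^2+\frac{2jA^2}{c_1^2n}\le(A^2+B^2)\Big(1+\frac{M^2+2j}{c_1^2n}\Big).$$
As $A^2+B^2=\|\Phi_Tx\|_2^2$, this proves \eqref{main}.
\end{proof}

\begin{rem}
Neither term in $\max\{s,3n/8\}$ can be reduced by a constant factor. Let $\ln m=o(n)$. For $s\ge4$, the zero set $T$ of $\Phi(e_1+e_2+e_3+e_4)$ has about $3n/8$ rows and $\lambda_s(T)=0$, while $d(T)\sim n/8$. For $s$ proportional to $n$ with $s\le n$, the set $T=[s-1]$ has $\lambda_s(T)=0$, while $d(T)\sim s/2$.
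\end{rem}

\begin{thm}[\textbf{the SRIP up to the last possible erasure}]\label{srip}
There are absolute constants $c,C>0$ such that (i) and (ii) hold whenever $n\ge Cs\ln(em/s)$.
\begin{enumerate}[(i)]
\item With probability at least $1-Ce^{-cn}$, we have $\|\Phi x\|_2^2\le\frac32n$ on $\Sigma_s$, and
$$c\,\frac{(d-k)_+}n\le\Lambda_s(k/n)\le2\,\frac{(d-k)_+}n\qquad\text{for all integers }0\le k<n.$$
On this event $\Phi/\sqrt n$ has the SRIP of order $s$ at ratio $\beta$ if and only if $\beta n<d$.
\item Let $0<\eta\le1/2$, $0<\epsilon<1$ and $n\ge(1+\epsilon)\eta^{-2}\ln m$. With probability at least $1-Ce^{-cn}-e^{-\epsilon\eta^2n/2}$, the matrix $\Phi/\sqrt n$ has the SRIP of order $s$ and level $[c\epsilon\eta,\frac32,\frac12-\eta]$.
\end{enumerate}
Conversely, if $\epsilon>0$ is fixed, $\eta\to0$, $m\to\infty$ and $n\le(1-\epsilon)\eta^{-2}\ln m$, then $\Lambda_2(\frac12-\eta)=0$ with probability tending to $1$.
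\end{thm}

\begin{proof}
The minimum of $d(T)$ over $|T^c|\le k$ is $(d-k)_+$. This gives the upper bound on $\Lambda_s$. If $k<d$, every admissible $T$ has more than $n/2$ elements. Also $\max\{s,\ln m\}\le s\ln(em/s)\le n/C$. So (i) follows from Theorem \ref{pairs} with $K=h=1$ and $\delta=1/8$, together with Lemma \ref{upper}(i).

Hoeffding's inequality and a union bound give
\begin{equation}\label{dtail}
\PP\big(d\le(\tfrac12-u)n\big)\le m^2e^{-2u^2n}\qquad(u>0).
\end{equation}
Take $u=(1-\epsilon/8)\eta$. Since $\ln m\le(1-\epsilon/2)\eta^2n$, the right side is at most $e^{-\epsilon\eta^2n/2}$. Outside this event $d-(\frac12-\eta)n>\epsilon\eta n/8$, and (ii) follows from (i).

For the converse, let $N$ count the pairs of columns whose distance up to sign is at most $(\frac12-\eta)n$. Entrywise products of columns are pairwise independent, so $\operatorname{Var}N\le\E N$. The moderate deviation estimate for the binomial law gives
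$$\E N=m(m-1)\,\PP\big(\mathrm{Bin}(n,\tfrac12)\le(\tfrac12-\eta)n\big)\ge m^{2-o(1)}e^{-(2+o(1))\eta^2n}\ge m^{2\epsilon-o(1)}.$$
Hence $\PP(N=0)\le1/\E N\to0$.
\end{proof}

\begin{rem}
If $s\ln(em/s)=o(n)$, apply Theorem \ref{pairs} with $h\to0$ and $hn\to\infty$. The left side of \eqref{main} increases with $D$. So with probability tending to $1$ we get $\Lambda_s(k/n)=(2-o(1))(d-k)/n$ whenever $1\le d-k=o(n)$. In particular, the level after $d-1$ erasures is $(2-o(1))/n$.
\end{rem}

We now allow $s\ln(em/s)$ to be any constant multiple of $n$. Beyond this range, the usual packing argument shows that no matrix satisfies two-sided bounds with bounded $\omega/\theta$. Within it, Lemma \ref{upper}(ii) gives a constant upper level, which can be brought below $2$ by rescaling. Put
$$I(\nu,p)=\nu\ln\frac\nu p+(1-\nu)\ln\frac{1-\nu}{1-p}\quad(\nu>p),\qquad I(\nu,p)=0\quad(\nu\le p).$$
For fixed $\nu,p\in(0,1)$, the probability $\PP(\mathrm{Bin}(n,p)\ge\nu n)$ is at most $e^{-nI(\nu,p)}$ and equals $e^{-nI(\nu,p)+o(n)}$.

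\begin{thm}[\textbf{the threshold ratio}]\label{phase}
Let $n\to\infty$ with $s\ln(em/s)=O(n)$, $s/n\to\alpha$ and $(\ln m)/n\to R$. If $R>0$, then $s$ is bounded, and we take it to be constant. With $p_k$ as in \eqref{pk} and $\sup\emptyset=0$, put
$$\beta_*=\begin{cases}\min\{1/2,\,1-\alpha\},&R=0,\\ \sup\{\beta\in(0,1):kR<I(1-\beta,p_k)\text{ for all }2\le k\le s\},&R>0.\end{cases}$$
Fix $\beta\in(0,1)$. If $\beta<\beta_*$, there is $\theta>0$ with $\PP(\Lambda_s(\beta)\ge\theta)\to1$. If $\beta>\beta_*$, then $\PP(\Lambda_s(\beta)=0)\to1$.
\end{thm}

\begin{proof}
Let $R=0$. If $\beta<\beta_*$, there is $\delta>0$ such that all admissible $T$ have $|T|\ge\max\{s,3n/8\}+\delta n$ for large $n$. By \eqref{dtail}, $d/n\to1/2$ in probability. Since $d(T)\ge d-\beta n$, Theorem \ref{pairs} with $h=K$ large gives the claim. If $\beta>1/2$, we can erase $d$ rows. If $\beta>1-\alpha$, we can leave fewer than $s$ rows. In both cases $\Lambda_s(\beta)=0$.

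Let $R>0$ and $\beta<\beta'<\beta_*$. The vectors with $\|x\|_0=k$ define at most $2^{2^k}m^k$ events $\{S_x=0\}$, each of probability at most $p_k$. By a union bound, with probability tending to $1$, no $x\in\Sigma_s$ has $(1-\beta')n$ or more zeros in $\Phi x$. Fix $s$ columns and an admissible $T$. Call a pattern in $\{-1,1\}^s$ frequent if it occurs in these columns in at least $2^{-s}(\beta'-\beta)n$ rows of $T$. Frequent patterns occupy at least $(1-\beta')n$ rows, so they span $\R^s$. There are only finitely many spanning sets of patterns. Hence $\lambda_s(T)\ge c(s)(\beta'-\beta)$.

Finally let $R>0$ and $\beta>\beta_*$. Put $\nu=1-\beta$ and $f(k)=kR-I(\nu,p_k)$. Let $k$ be the smallest maximizer of $f$ on $\{2,\dots,s\}$. Since $I(\cdot,p)$ is strictly increasing where it is positive, $f(k)>0$. Choose $x\in\R^k$ with non-zero entries and $\PP(S_x=0)=p_k$. Form $k$ disjoint groups of $\lfloor m/k\rfloor$ columns. Call a choice of one column from each group successful if its combination with coefficients $x$ has at least $\nu n$ zeros. The number $N$ of successful choices has $\E N=e^{nf(k)+o(n)}\to\infty$.

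Condition on the columns of one successful choice. The expected number of successful choices that differ from it in all $k$ places is at most $\E N$. By Erd\H os's inequality, the expected number that differ in exactly $j$ places, $1\le j<k$, is at most
$$2^km^je^{-nI(\nu,\rho_j)}=\begin{cases}e^{nf(j)+o(n)},&j\text{ even},\\ e^{n(f(j+1)-R)+o(n)},&j\text{ odd},\end{cases}$$
where we used \eqref{pk}. By the choice of $k$, both expressions are $o(\E N)$. Thus $\E N^2\le(1+o(1))(\E N)^2$, and $\PP(N>0)\to1$. Erasing the non-zero entries of a successful combination shows that $\Lambda_s(\beta)=0$.
\end{proof}

\begin{thm}[\textbf{the SRIP with the optimal level}]\label{level}
Let $0<\epsilon<1/2$ and $n\ge C\epsilon^{-2}s\ln(em/(\epsilon s))$. With probability at least $1-4e^{-c\epsilon^2n}$,
$$\Theta(\beta+\epsilon)-\epsilon\le\frac1n\|\Phi_Tx\|_2^2\le1+\epsilon$$
for all $0\le\beta<1/2$, $x\in\Sigma_s$ and $|T^c|\le\beta n$. If $s\to\infty$ and $s\ln(em/s)=o(n)$, then $\Lambda_s(\beta)\to\Theta(\beta)$ in probability for every $\beta\in(0,1/2)$.
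\end{thm}

\begin{proof}
The upper bound is Lemma \ref{upper}(i). Apply Lemma \ref{single} on an $\epsilon/4$-net of $\Sigma_s$, which has at most $(12em/(\epsilon s))^s\le e^{\epsilon^2n}$ points. Given the upper bound, replacing $x$ by its approximant changes $\frac1n\|\Phi_Tx\|_2^2$ by at most $2(1+\epsilon)\epsilon/4\le\epsilon$. This proves the first assertion. With \eqref{cont}, it also gives the lower bound in the second.

For the matching upper bound, fix a finitely supported unit vector $x$ with $L_\beta(S_x)<\Theta(\beta)+\epsilon$. It eventually belongs to $\Sigma_s$. By the law of large numbers, $\min_{|T^c|\le\beta n}\frac1n\|\Phi_Tx\|_2^2\to L_\beta(S_x)$ in probability.
\end{proof}

\begin{thm}[\textbf{robust JL lemma up to ratio $1/2$}]\label{jl}
Let $0<\epsilon<\eta\le1/2$, $\beta=1/2-\eta$ and $y_1,\dots,y_N\in\R^m$. With probability at least $1-N^2(e^{-2\epsilon^2n}+e^{-n/24})$,
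$$\Theta(\beta+\epsilon)\|y_i-y_j\|_2^2\le\frac1n\|\Phi_T(y_i-y_j)\|_2^2\le\frac32\|y_i-y_j\|_2^2$$
for all $i,j$ and all $|T^c|\le\beta n$. Here $\Theta(\beta+\epsilon)\ge\frac23(\eta-\epsilon)$.
\end{thm}

\begin{proof}
To each normalized non-zero difference $x$, apply Lemma \ref{single} and the bound $\PP(\|\Phi x\|_2^2>\frac32n)\le e^{-n/24}$ from \cite{Ach}. The last assertion is Proposition \ref{third}.
\end{proof}

So $(1+o(1))\eta^{-2}\ln N$ rows suffice as $\eta\to0$ and $N\to\infty$. The points $\pm e_1,\dots,\pm e_m$ and the converse in Theorem \ref{srip} show that the constant $1$ is optimal.

\section{Summary and Discussion}

The answer to Lu's question is that $1/2$ is the threshold when $s\ln(em/s)=O(n)$, $s\le n/2$ and $\ln m=o(n)$. Theorem \ref{phase} gives the threshold when either of the last two conditions fails. With the number of rows customary in compressed sensing, the SRIP of order $s$ survives until two columns can be made equal up to sign.

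The function $\Theta$ is not fully determined. We have not made $\beta_0$ explicit, and between $\beta_0$ and $1/2-\beta_0$ we have only its variational definition and the bounds of Section 2.3. It would be interesting to know whether $\E\min\{S_x^2,1\}\ge1/2$ for every unit vector $x$. Equality holds for two, three and five equal coefficients. This inequality would improve Proposition \ref{third} to $\Theta(\beta)\ge1/2-\beta$, with equality at $\beta=1/4$ and $\beta=3/8$.

\end{document}
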